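# Limits of oracle efficiency for the conditional variance function under a spatially inhomogeneous mean

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimax lower and upper bounds are obtained for uniform estimation of a Hölder variance function on $[0,1]^d$. The design density is bounded above and below, the errors have $q>4$ conditional moments, and the mean has smoothness $s\le1$ only in $L^p$, $1\le p<\infty$. The bounds have the same exponent if $p\ge2$, if the mean is bounded, or if the conditional error law is as smooth in the predictor as the variance. Outside two exceptional cases, they then also have the same logarithmic factor. For $p<2$ and smooth error laws, the cost of an unbounded mean has an elbow at $q=4+d(2-p)/(sp)$. A mean of bounded variation leaves the known-mean rate intact if and only if $d=1$. For $d=1$, a twice differentiable variance and $q>5$, an explicit threshold in $s$ is found. Below it, every uniformly valid simultaneous confidence band is, in the worst case, wider than the oracle band by a power of $n$. Above it, an oracally efficient estimator exists, provided that the error law is smooth when $p<2$.

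**Keywords** Besov space · Bounded variation · Confidence band · Infeasible estimator · Minimax lower bound · Variance function

**Mathematics Subject Classification** 62G08 · 62G15 · 62C20

## 1 Introduction

Inference on a conditional variance function has to get past an unknown mean function, and much work has gone into deciding when this is free of cost. Hall and Carroll (1989) and Fan and Yao (1998) gave conditions under which it is free at a fixed point. For a mean and a variance of Hölder orders $s$ and $\beta$ and equally spaced design, Wang et al. (2008) found the minimax rate $n^{-\beta/(2\beta+1)}+n^{-2s}$. Shen et al. (2020) showed that random design replaces the second term by $n^{-4s\beta/(4s\beta+2s+\beta)}$, under pointwise and integrated loss. For constant variance and a Hölder mean in several dimensions, see Robins et al. (2008), Aronow and Lopatto (2026) and Dobriban et al. (2026).

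Less is known when the roughness of the mean is unevenly spread. Cai and Wang (2008) bounded the risk of a wavelet estimator over classes that allow jumps and oscillations, and Padilla (2024) bounded mean squared error under total variation constraints on graphs. We know of no minimax theory for such means under the supremum norm. That norm governs the width of a simultaneous confidence band (SCB), and under it a single rough neighborhood matters.

To fix ideas, let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. copies of $(X,Y)$, with $X\in[0,1]^d$ and
$$Y=m(X)+\varepsilon,\qquad \mathsf E(\varepsilon\mid X)=0,\qquad \mathsf E(\varepsilon^2\mid X)=\sigma^2(X).$$
An oracle who knew $m$ could compute the infeasible kernel estimator
$$\tilde\sigma^2_{\rm K}(x)=\sum_{i=1}^nw_i(x)\varepsilon_i^2,\qquad w_i(x)=\frac{K\{(X_i-x)/h\}}{\sum_lK\{(X_l-x)/h\}}.\tag{1}$$
For $d=1$, a mean with at least two derivatives and errors with more than five moments, Cai and Yang (2015) approximated (1) uniformly by smoothing squared spline residuals, and obtained an SCB. Their Proposition 1 bounds one of the error terms by $h^{-1}$ times a global mean squared error. This suggests that integrated smoothness of $m$ might suffice. Their model also lets the shape of the error law vary with $x$, which raises the question whether peaks of the mean can pass for a local heavy tail of the errors.

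We answer both questions for means of smoothness $s\le1$ in $L^p$. For $p=2$ the factor $h^{-1}$ reflects a real loss: with $\beta=2$, the threshold for oracle efficiency moves from the Hölder value $1/5$ to $3/10$. For $p<2$ peaks can indeed imitate tails, and the lower bound depends on the number of moments until that number reaches $4+d(2-p)/(sp)$. When the error law is smooth in $x$, the exponent of the lower bound is attained by sorting response differences by size and giving each size its own pairing distance.

Several ideas are borrowed. A random mean that imitates variance appears in Wang et al. (2008), and its analysis through small clusters of design points in Shen et al. (2020). Close pairs were used by Müller et al. (2003) and Robins et al. (2008). In the sparse sequence model, Comminges et al. (2021) found that the rate for a constant variance depends on the noise tails. Cai and Low (2005) showed that quadratic rules can be suboptimal for quadratic functionals when $p<2$. The devices that we believe to be new are the size-dependent pairing and the decoy peaks that produce the logarithm in the lower bound.

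Section 2 states the theorems, and Sect. 3 reduces them to three propositions. Section 4 constructs the bands, Sect. 5 works out examples, and Sect. 6 concludes. The propositions are proved in the Appendix.

## 2 Main result

Write $|x|$ for the maximum norm and $P_x$ for the law of $\varepsilon$ given $X=x$. The norm of $C^\beta$ controls the derivatives of order less than $\beta$, together with the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. Fix $0<s\le1$, $1\le p<\infty$, $q>4$, $\beta>0$, $L>0$, $0<c_f\le1\le C_f$ and an integer $J\ge2$. The assumptions are as follows.

**(A1)** The mean $m\in L^p[0,1]^d$ satisfies $\int|m(x+t)-m(x)|^pdx\le L^p|t|^{sp}$ for all $t$, the integral being over those $x$ with $x,x+t\in[0,1]^d$.

**(A2)** For every $x$, $\int u\,dP_x=0$ and $\int|u|^qdP_x\le L$.

**(A3)** The design density satisfies $c_f\le f\le C_f$, and $\|\sigma^2\|_{C^\beta}\le L$.

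**(A4)** If $\phi\in C^J(\mathbb R)$, $\phi(0)=0$ and $\|\phi^{(j)}\|_\infty\le1$ for $2\le j\le J$, then $x\mapsto\int\phi\,dP_x$ has $C^\beta$ norm at most $L$.

**(A5)** The kernel $K$ is a Lipschitz probability density supported on $[-1,1]^d$, and $h=n^{-1/(2\beta+d)+o(1)}$.

Assumption (A1) bounds the Besov $B^s_{p,\infty}$ seminorm if $s<1$, the Sobolev $W^1_p$ seminorm if $s=1<p$, and the total variation if $s=p=1$. Assumption (A4) asks of other smooth moments what (A3) asks of the second moment. For suitable $J$ and $L$, it follows from (A2) and (A3) in the usual model $\varepsilon=\sigma(X)e$ with $e$ independent of $X$, if $\sigma$ is bounded away from zero and $\lceil\beta\rceil\le q$. All $O_p$ statements are uniform over the models that satisfy the stated assumptions.

With $\bar p=\min(p,2)$, define
$$\kappa_0=2+\frac d\beta,\qquad \kappa_1=\kappa_0+\frac ds\Big(\frac1{\bar p}+\frac d{p\beta}\Big),\qquad q^*=4+\frac ds\Big(\frac2{\bar p}-1\Big),$$
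$$\kappa=\kappa_1+\frac{(q^*-q)_+}{q-2},\qquad \kappa'=\kappa_1+\frac{q^*-4}{q-2},$$
$$R_n(\kappa)=\Big(\frac{\log n}n\Big)^{1/\kappa_0}+\Big(\frac{\log n}{n^2}\Big)^{1/\kappa}.\tag{2}$$
The first term of (2) is the rate for a known mean, and it dominates exactly when $\kappa\le2\kappa_0$. If $p\ge2$, then $q^*=4$ and $\kappa=\kappa'=\kappa_1$.

The estimators are built from one pairing step. Given a function $\phi$, an amplitude $A\ge1$ and a tolerance $r\le1$, let $H$ and then $\delta$ be the largest powers of $1/2$ with
$$H\le r^{1/\beta},\qquad \delta\le n^{-1/d},\qquad \delta^s\le H^{d/p}r^{1/\bar p}A^{1-2/\bar p}.\tag{3}$$
Divide $[0,1]^d$ into *windows* of side $H$ and *cells* of side $\delta$. In each cell with at least two design points, take the two smallest indices $i,j$. In each window, regress $\phi(Y_i-Y_j)$ on $(X_i+X_j)/2$ by a least squares polynomial of degree less than $\beta$, using zero if the fit is not unique. Call the result $\hat\theta[\phi,A,r]$.

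Fix an even $C^\infty$ function $0\le\chi\le1$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$\Phi_A(u)=\chi(u/A)u^2/2,\qquad A_k=2^k,\qquad \phi_0=\Phi_1,\qquad \phi_k=\Phi_{A_k}-\Phi_{A_{k-1}},$$
$$r_k=\max\Big\{\Big(\frac{A_k^{4-q}\log n}{n}\Big)^{1/\kappa_0},\ \Big(\frac{A_k^{q^*-q}\log n}{n^2}\Big)^{1/\kappa_1}\Big\}.$$
Level $k$ is *retained* if $r_k\le A_k^{2-q}$. Set $\hat\theta_k=\hat\theta[\phi_k,A_k,r_k]$ for retained levels and $\hat\theta_k=0$ otherwise. The multilevel and single-level estimators are
$$\hat\sigma^2_{\rm M}=\sum_{k\ge0}\hat\theta_k,\qquad \hat\sigma^2_{\rm S}=\hat\theta[\Phi_A,A,r]\quad\text{with } r=R_n(\kappa'),\ A=r^{-1/(q-2)}.$$

**Theorem 1** *For every $\gamma>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_T\ \sup\ P\Big\{\sup_{x\in[1/4,3/4]^d}|T(x)-\sigma^2(x)|\ge cR_n(\kappa)\Big\}\ge1-\gamma.$$
*Here $T$ ranges over all estimators, and the supremum is over models satisfying (A1)–(A4) with $f\equiv1$. If both $q<q^*$ and $sp>1$, the second term of $R_n(\kappa)$ is to be replaced by $n^{-2/\kappa}$. If $p\ge2$, the errors may be required to be conditionally normal.*

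**Theorem 2** *(a) Under (A1)–(A4), $\|\hat\sigma^2_{\rm M}-\sigma^2\|_\infty=O_p\{R_n(\kappa)\}$ if $q\ne q^*$. If $q=q^*$, this holds with the second term of $R_n(\kappa)$ multiplied by $\log n$.*

*(b) Under (A1)–(A3), $\|\hat\sigma^2_{\rm S}-\sigma^2\|_\infty=O_p\{R_n(\kappa')\}$.*

To imitate (1) itself, fix a small $\omega>0$, write $\rho=n^{-1/\kappa_0}$, and distinguish two cases.

- *Case (a):* (A4) holds and $\kappa<2\kappa_0$. Take $A=2^{k_0}\asymp n^\omega$ and $\hat\vartheta=\sum_{k>k_0}\hat\theta_k$.
- *Case (b):* $\kappa'<2\kappa_0$. Take $A=n^\omega\rho^{-1/(q-2)}$ and $\hat\vartheta=0$.

Using dyadic cells whose side $\delta$ satisfies $n\delta^d\asymp n^\omega$, define
$$\hat Z_i=\hat\vartheta(X_i)+\operatorname{ave}_{j,l}\{\Phi_A(Y_i-Y_j)+\Phi_A(Y_i-Y_l)-\Phi_A(Y_j-Y_l)\}.$$
The average is over distinct $j,l\ne i$ in the cell of $X_i$, and an empty average is zero. Without truncation the summand is $(Y_i-Y_j)(Y_i-Y_l)$, as in Grubbs (1948). Let $\hat\sigma^2_{\rm K}=\sum_iw_i\hat Z_i$.

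**Theorem 3** *Assume (A1)–(A3), (A5), $q>2\kappa_0$, and Case (a) or (b). If $\omega$ is small enough, depending only on $d,s,p,q,\beta$, then for some $\tau>0$*
$$\sup_{x\in[h,1-h]^d}|\hat\sigma^2_{\rm K}(x)-\tilde\sigma^2_{\rm K}(x)|=O_p\big(n^{-\beta/(2\beta+d)-\tau}\big).$$

For $d=1$ and $\beta=2$, the condition $q>2\kappa_0$ is $q>5$, the moment condition of Cai and Yang (2015).

## 3 Error decomposition

Since $\sum_k\phi_k(u)=u^2/2$, the variance splits according to the size of error differences:
$$\sigma^2=\sum_{k\ge0}\theta_k,\qquad \theta_k(x)=\iint\phi_k(u-v)P_x(du)P_x(dv).$$
One has $|\phi_k|\le2A_k^2$, and $\phi_k$ vanishes on $[-A_k/2,A_k/2]$ for $k\ge1$. Hence (A2) gives $\|\theta_k\|_\infty\le CA_k^{2-q}$.

**Proposition 1** *Let $(\hat\theta,\theta,r)$ be $(\hat\theta_k,\theta_k,r_k)$ for a retained level under (A1)–(A4), or $(\hat\sigma^2_{\rm S},\sigma^2,R_n(\kappa'))$ under (A1)–(A3). For $n\ge n_0$ there is an event $\Omega$ with $P(\Omega)\ge1-1/n$ and $\mathsf E\|\hat\theta-\theta\|_\infty1_\Omega\le Cr$. The constants $C$ and $n_0$ do not depend on $k$ or on the model.*

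This contains Theorem 2(b). For part (a), note that for any $k_1\ge0$
$$\sum_{k\ge k_1}\min(r_k,A_k^{2-q})\le C\Big(\frac{A_{k_1}^{4-q}\log n}n\Big)^{1/\kappa_0}+\sum_{k\ge0}\min\Big\{\Big(\frac{A_k^{q^*-q}\log n}{n^2}\Big)^{1/\kappa_1},A_k^{2-q}\Big\}.\tag{4}$$
If $q>q^*$, the last sum is bounded by a geometric series. If $q<q^*$, its two entries move geometrically in opposite directions and cross at the value $(\log n/n^2)^{1/\kappa}$. In both cases the sum is $O\{(\log n/n^2)^{1/\kappa}\}$. If $q=q^*$, it is larger by a factor $O(\log n)$. A retained level has $A_k^q\le n$, because $\kappa_0>2$, so only $O(\log n)$ events $\Omega$ are involved. Markov's inequality on their intersection proves Theorem 2(a).

For Theorem 3, let $\vartheta=\sum_{k>k_0}\theta_k$ in Case (a) and $\vartheta=0$ in Case (b), and put
$$U_{ij}=\Phi_A(Y_i-Y_j)-\tfrac12\{\varepsilon_i^2-\vartheta(X_i)+\varepsilon_j^2-\vartheta(X_j)\}.$$
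Then $\hat\sigma^2_{\rm K}-\tilde\sigma^2_{\rm K}={\rm I}+{\rm II}$, where
$${\rm I}=\sum_iw_i\,(\hat\vartheta-\vartheta)(X_i),\qquad {\rm II}=\sum_iw_i\operatorname{ave}_{j,l}(U_{ij}+U_{il}-U_{jl}).$$
Term I vanishes in Case (b). In Case (a) it is uniformly $O_p(\rho n^{-\tau})$ for some $\tau>0$, by Proposition 1 and (4) with $k_1=k_0+1$. The next proposition completes the proof.

**Proposition 2** *Under the assumptions of Theorem 3, $\sup_{[h,1-h]^d}|{\rm II}|=O_p(\rho n^{-\tau})$ for some $\tau>0$.*

The lower bound rests on a family of models that cannot be told apart.

**Proposition 3** *Let $R$ be the rate in Theorem 1, let $f\equiv1$, and fix $\gamma>0$. There is $c>0$ such that, for large $n$, one can find random means $m_j$ and nonrandom conditional error laws with variances $\sigma_j^2$, $1\le j\le N$, with the following properties.*

*(i) The error laws satisfy (A2)–(A4), and each $m_j$ satisfies (A1) with probability at least $1-\gamma$.*

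*(ii) The $\sigma_j^2$ are pairwise at least $2cR$ apart in the supremum norm on $[1/4,3/4]^d$.*

*(iii) If $Q_j$ is the law of the sample averaged over $m_j$, then $\sup_{\hat\jmath}N^{-1}\sum_jQ_j(\hat\jmath=j)\le\gamma+o(1)$.*

*If $p\ge2$, the error laws can be taken normal.*

Given $T$, let $\hat\jmath$ index the $\sigma_j^2$ nearest to it. By (ii) and (iii), the average probability of an error below $cR$ is at most $\gamma+o(1)$. By (i), some admissible model then has an error of at least $cR$ with probability at least $1-2\gamma-o(1)$. As $\gamma$ is arbitrary, Theorem 1 follows.

## 4 Implementation

Theorem 2 yields a band of constant width. For instance, under (A1)–(A4) with $q\ne q^*$, the band $\hat\sigma^2_{\rm M}\pm CR_n(\kappa)$ has asymptotic coverage at least $1-\alpha$, uniformly, for a constant $C$ that depends on $\alpha$ and the class. Conversely, Theorem 1 applies to the midpoint of any band with this coverage property. Under some model, its largest half-width is at least $c$ times the rate of Theorem 1, with probability at least $1-\alpha-\gamma-o(1)$.

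Theorem 3 yields a smooth band with exact limiting coverage. Take $d=1$, $\beta=2$ and, for example, $h\asymp n^{-1/5}(\log n)^{-1/2}$. Cai and Yang (2015, Eq. (6)) calibrate their band by the limit
$$P\Big[a_h\Big\{\sup_{x\in[h,1-h]}\frac{|\tilde\sigma^2_{\rm K}(x)-\sigma^2(x)|}{V_n(x)}-b_h\Big\}\le t\Big]\to\exp(-2e^{-t}),$$
where $a_h=(2\log h^{-1})^{1/2}$, $b_h$ is a centering constant and $V_n$ is the asymptotic standard deviation. Suppose that this limit holds, with $\inf_xV_n(x)\ge c(nh)^{-1/2}$, at a model covered by Theorem 3. Since $a_h(nh)^{1/2}n^{-2/5-\tau}\to0$, it also holds for $\hat\sigma^2_{\rm K}$. The same band may therefore be centered at $\hat\sigma^2_{\rm K}$.

Each level requires only binning and polynomial least squares. The tuning uses $s,p,q,\beta$, and data-driven choices are not studied here.

## 5 Examples

The first example is the setting of Cai and Yang (2015). Solving $\kappa=2\kappa_0=5$ for $s$ gives the following.

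**Corollary 1** *Let $d=1$, $\beta=2$, $q>5$, and*
$$s^*=\frac{p+1}{5p}\quad(p\ge2),\qquad s^*=\frac1p\max\Big\{\frac35,\ \frac{3q-2-2p}{7q-18}\Big\}\quad(1\le p<2).$$
*If $s>s^*$, the conclusion of Theorem 3 holds under (A1)–(A3) and (A5), with (A4) added when $p<2$. If $s<s^*$, every SCB that is uniformly valid under (A1)–(A4) has worst-case width of order at least $n^{-2/5+\tau}$ for some $\tau>0$.*

For bounded variation, $s=p=1$, one has $q^*=4+d$. If $d=1$, then $\kappa'=3+2/\beta+1/(q-2)<2\kappa_0$. If $d\ge2$, then $\kappa_1-2\kappa_0=d-2+d(d-1)/\beta>0$. For $W^1_2$, one has $\kappa-2\kappa_0=\{(d-4)\beta+d(d-2)\}/(2\beta)$.

**Corollary 2** *Under (A2) and (A3), with or without (A4), the known-mean rate $(\log n/n)^{\beta/(2\beta+d)}$ is attainable over a total variation ball of means if and only if $d=1$. It is attainable over a $W_2^1$ ball if and only if $d\le2$, or $d=3$ and $\beta\ge3$.*

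For $d=\beta=2$, the exact minimax rates under (A1)–(A4) are as follows.

| Mean | Moments | Rate |
|---|---|---|
| known, or in $W^1_2$ | $q>4$ | $(\log n/n)^{1/3}$ |
| bounded variation | $q>6$ | $(\log n/n^2)^{1/7}$ |
| bounded variation | $4<q<6$ | $(\log n/n^2)^{(q-2)/(6q-8)}$ |

Bounding the mean removes the dependence on $q$, but it does not remove the loss for bounded variation in $d\ge2$.

**Corollary 3** *If $\|m\|_\infty\le L$ is added to (A1)–(A3), the minimax rate is exactly $R_n(\kappa_1)$, with or without (A4).*

Its proof is at the end of the Appendix.

## 6 Conclusions

For means of smoothness $s\le1$ in $L^p$, the minimax exponent for uniform estimation of the variance has been found when $p\ge2$, when the mean is bounded, and when the error law satisfies (A4). Under (A4) and $q>2\kappa_0$, the oracle kernel estimator can be imitated if $\kappa<2\kappa_0$, while even the known-mean rate is out of reach if $\kappa>2\kappa_0$.

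Some questions remain for unbounded means with $p<2$. The logarithmic factor is undetermined when $q=q^*$, and when $q<q^*$ with $sp>1$. Without (A4), the bounds involve the different exponents $\kappa$ and $\kappa'$. The lower bound for $p<2$ uses errors whose shape varies with $x$, so it does not cover the location-scale submodel. The case $s>1$ is not treated.

## Appendix A

The letters $c,C$ denote positive constants whose values may change, and KL denotes Kullback–Leibler divergence.

### A.1 Preliminaries

The first lemma collects known inequalities. Part (a) follows from negative association of multinomial counts (Dubhashi and Ranjan 1998). Parts (b) and (c) are the inequalities of Bernstein and Fano (Boucheron et al. 2013; Tsybakov 2009).

**Lemma 1** *(a) If $S$ is binomial, or counts the cells in a fixed collection that contain at least two design points, then $P(|S-\mathsf ES|\ge\mathsf ES/2)\le2e^{-\mathsf ES/12}$.*

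*(b) A sum of independent centered variables bounded by $B$, with total variance $V$, exceeds $(2Vy)^{1/2}+By$ in absolute value with probability at most $2e^{-y}$.*

*(c) For any laws $Q_0,\dots,Q_N$ and any rule $\hat\jmath$,*
$$N^{-1}\sum_{j=1}^NQ_j(\hat\jmath=j)\le\{\max_j{\rm KL}(Q_j,Q_0)+\log2\}/\log N.$$

**Lemma 2** *Assume (A2). Let $\phi$ be $\Phi_A$ with $A\ge1$, or $\phi_k$ with $A=A_k$. Let $W=\varepsilon-\varepsilon'$, where $\varepsilon\sim P_x$ and $\varepsilon'\sim P_{x'}$ are independent. For $\Delta\in\mathbb R$ put $b=\min(\Delta^2,A^2)$. Then*
$$\mathsf E\Phi_A^2(W+\Delta)\le C(1+A^2b),\qquad \mathsf E\phi_k^2(W+\Delta)\le C(A^{4-q}+A^2b),\tag{5}$$
$$\big|\mathsf E\Phi_A(W+\Delta)-\tfrac12\{\sigma^2(x)+\sigma^2(x')\}\big|\le C(b+A^{2-q}).\tag{6}$$
*If (A4) also holds and $\theta(x)=\iint\phi(u-v)P_x(du)P_x(dv)$, then*
$$\big|\mathsf E\phi(W+\Delta)-\tfrac12\{\theta(x)+\theta(x')\}\big|\le C\big(b+|x-x'|^{2\min(\beta,1)}\big).\tag{7}$$
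*In that case, for each $x_0$, $\theta(x)$ is within $C|x-x_0|^\beta$ of a polynomial of degree less than $\beta$ with coefficients bounded by $C$.*

*Proof* The bounds (5) follow from $\Phi_A^2(u)\le C\min(u^4,A^4)$ and, for $k\ge1$, from
$$\phi_k^2(W+\Delta)\le CA^4\big(1\{|W|\ge A/4\}+1\{|\Delta|\ge A/4\}\big).$$

Each derivative of $\phi$ of order at least two is bounded uniformly in $A$. Use Taylor's formula if $|\Delta|\le A$, and $|\phi|\le2A^2$ otherwise, to get
$$|\mathsf E\phi(W+\Delta)-\mathsf E\phi(W)|\le C\big[b+\{\mathsf E\phi'(W)\}^2\big].\tag{8}$$
Also $|\Phi_A(u)-u^2/2|\le u^21\{|u|>A\}$ and $|\Phi_A'(u)-u|\le C|u|1\{|u|>A\}$. Since $\mathsf EW=0$, (A2) and (8) give (6).

For the remaining claims, let $\mathcal D$ be the space of $C^J$ functions with finite norm
$$\|F\|_{\mathcal D}=|F(0)|+|F'(0)|+\max_{2\le j\le J}\|F^{(j)}\|_\infty.$$
Regard $P_x$ as an element of the dual $\mathcal D^*$. By (A4) and Taylor's theorem,
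$$\|P_x-P_{x'}\|\le C|x-x'|^{\min(\beta,1)},\qquad \Big\|P_x-\sum_a(x-x_0)^aT_a\Big\|\le C|x-x_0|^\beta.\tag{9}$$
The sum is over multi-indices of order less than $\beta$, and $T_aF=\partial_x^a(P_xF)|_{x=x_0}/a!$ satisfies $\|T_a\|\le C$.

Let $G$ be $\phi$ or $\phi'$. The map $u\mapsto G(u-\cdot)$ is smooth with values in $\mathcal D$. Its derivatives of orders $2,\dots,J$ are uniformly bounded, and so are its value and first derivative at zero. Hence $u\mapsto T\{G(u-\cdot)\}$ has $\mathcal D$ norm at most $C\|T\|$ for every $T\in\mathcal D^*$. Applying a second functional to this function defines a bilinear form $\mathcal B_G$ on $\mathcal D^*$ of norm at most $C$, with $\mathcal B_G(P_x,P_{x'})=\mathsf EG(W)$.

As $\phi$ is even,
$$\mathsf E\phi(W)-\tfrac12\{\theta(x)+\theta(x')\}=-\tfrac12\mathcal B_\phi(P_x-P_{x'},P_x-P_{x'}).$$
As $\phi'$ is odd, $\mathcal B_{\phi'}(P_x,P_x)=0$, so $|\mathsf E\phi'(W)|\le C\|P_x-P_{x'}\|$. Now (8) and (9) give (7). Finally, insert the expansion in (9) into $\theta(x)=\mathcal B_\phi(P_x,P_x)$ and discard the monomials in $x-x_0$ of degree at least $\beta$. ∎

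The lower bound uses the random field
$$S(x)=A\sum_z\xi_z\,g\{(x-z)/\delta\}.\tag{10}$$
The *atoms* $z$ form a Poisson process of intensity $\lambda\delta^{-d}\Psi(z)$, where $0<\lambda\le1$ and $0\le\Psi\le1$. The $\xi_z$ are independent random signs. If $sp\le1$, $g$ is the indicator of $[-1/2,1/2]^d$. If $sp>1$, it is a fixed nonzero Lipschitz function supported on that cube, with $0\le g\le1$. In both cases $\|g(\cdot+u)-g\|_p\le C|u|^s$ for $|u|\le1$. The letter $e$ denotes standard logistic noise independent of the fields.

**Lemma 3** *(a) If $\Psi$ vanishes outside a set of volume $v_0$, then*
$$\mathsf E\sup_{t\ne0}|t|^{-sp}\|S(\cdot+t)-S\|_p^p\le CA^p\lambda v_0\delta^{-sp}.$$

*(b) Suppose that $\lambda A^q\le1$, $\lambda A^2=r=H^\beta\le1$, and the derivatives of $\Psi$ of each order $k$ are $O(H^{-k})$. Then the laws of $e+S(x)$ satisfy (A2), (A4) and the variance condition in (A3), with a constant $C$ in place of $L$. Their variance is ${\rm var}(e)+r\int\Psi(x-\delta u)g^2(u)du$.*

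*(c) Fix $k$, and let $A\le1$ and $\lambda A^2=r\to0$. Let $\mathbf e$ have $k$ independent logistic coordinates. Consider vectors $\zeta$ independent of $\mathbf e$, with the same law as $-\zeta$, and with $\|\zeta\|_1\le kA\Pi$ for a Poisson variable $\Pi$ of mean at most $k\lambda$. Any two laws of the form $\mathbf e+\zeta$ have KL divergence at most $C_kr^2$.*

*Proof* (a) Let $n_z$ count the atoms within $2\delta$ of $z$, including $z$. If $|t|\le\delta$, all atoms that contribute to $S(x+t)-S(x)$ lie within $2\delta$ of each other. Hölder's inequality and integration give
$$\|S(\cdot+t)-S\|_p^p\le CA^p\delta^d(|t|/\delta)^{sp}\sum_zn_z^{p-1}.$$
For $|t|>\delta$ the same bound follows from $\|S\|_p^p\le A^p\delta^d\sum_zn_z^{p-1}$. By the Mecke formula, the mean of the sum is at most $\lambda\delta^{-d}v_0\,\mathsf E(1+\Pi)^{p-1}$, with $\Pi$ Poisson of mean $4^d$.

(b) The variable $S(x)$ is symmetric and compound Poisson with the stated variance. It satisfies $|S(x)|\le A\Pi$ with $\mathsf E\Pi\le\lambda$, so $\mathsf E|S(x)|^q\le C\lambda A^q\le C$. Write $[y]$ for the unit mass at $y$. The law of $S(x)$ is the convolution exponential of
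$$G_x=\lambda\int_{[-1/2,1/2]^d}\Psi(x-\delta u)\big\{\tfrac12[Ag(u)]+\tfrac12[-Ag(u)]-[0]\big\}du.$$
An $x$-derivative of $G_x$ of order $k$ has total variation $O(H^{-k})$. If $\|\phi''\|_\infty\le1$, its convolution with $\phi$ is uniformly $O(rH^{-k})$, being an average of second differences.

A derivative of positive order of the exponential is a finite sum of convolutions of such derivatives with the exponential itself. Hence $\mathsf E\phi\{e+S(x)\}-\mathsf E\phi(e)$ has derivatives of order $k\ge1$ bounded by $CrH^{-k}=CH^{\beta-k}$. For $k=0$ this bound follows from Taylor's formula. Interpolating between orders $\lceil\beta\rceil-1$ and $\lceil\beta\rceil$ gives (A4). The choice $\phi(u)=u^2/2$ gives the variance condition.

(c) The logistic density $\varphi$ satisfies $|\varphi'|\le\varphi$ and $|\varphi''|\le\varphi$. Expand the product density at $y-\zeta$ to second order about $y$. The linear term has mean zero. The ratio of the densities of $\mathbf e+\zeta$ and $\mathbf e$ therefore differs from 1 by at most
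$$C\,\mathsf E\|\zeta\|_1^2\exp(\|\zeta\|_1)\le C_k\lambda A^2,$$
uniformly in $y$. Two such laws have $\chi^2$ divergence, and hence KL divergence, at most $C_kr^2$. ∎

### A.2 Proof of Propositions

For the first two proofs, put $\Delta_{ij}=m(X_i)-m(X_j)$, $b_{ij}=\min(\Delta_{ij}^2,A^2)$ and
$$D=\sum_{i\ne j}|\Delta_{ij}|^p1\{|X_i-X_j|\le\delta\}.$$
By (A1) and (A3),
$$b_{ij}\le A^{2-\bar p}|\Delta_{ij}|^{\bar p},\qquad \mathsf ED\le Cn^2\delta^{d+sp}.\tag{11}$$

*Proof of Proposition 1*

*Step 1: scales.* Let $v=A_k^{4-q}$ for level $k$, and $v=1$ for the single-level estimator. In both cases $rA^2\le v$. By (4), $r\to0$ uniformly over the retained levels. With $M=n^2\delta^dH^d$, (3) and the choice of $r$ give
$$Mr^2\asymp\min(nr^{\kappa_0},\,n^2r^{\kappa_1}A^{4-q^*})\ge v\log n,\qquad A^2\log n/M\le Cr.\tag{12}$$
In particular $M/\log n\to\infty$. Since $n\delta^d\le1$, one has $M\le nH^d$ and $M\le(H/\delta)^d$. So there are at most $n$ windows, and $\delta/H\to0$. Also $\delta\le\delta^s\le r^{1/2}$, whence $\delta^2+\delta^{2\min(\beta,1)}\le Cr$.

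*Step 2: the design.* By equivalence of norms on polynomials, there is a fixed power of two, $\ell$, with the following property. On one of the $\ell^d$ congruent subcubes of a window, any given polynomial of degree less than $\beta$ has modulus at least half its maximum modulus on the window.

A cell contains two or more points with probability of order $(n\delta^d)^2$. By Lemma 1(a), with probability at least $1-n^{-2}$ every subcube of every window supplies between $cM$ and $CM$ pairs. Condition on such a design. By (11) and Hölder's inequality, in every window
$$M^{-1}\sum b_{ij}\le\bar b:=CA^{2-\bar p}(D/M)^{\bar p/p}.$$
Jensen's inequality, (11) and (3) give the unconditional bound
$$\mathsf E\bar b\le CA^{2-\bar p}(\delta^sH^{-d/p})^{\bar p}\le Cr.$$

*Step 3: the fit.* In a given window, let $\theta^\circ$ be the polynomial approximation of $\theta$ supplied by Lemma 2 or by (A3). Put $\bar X_{ij}=(X_i+X_j)/2$ and $\eta_{ij}=\phi(Y_i-Y_j)-\theta^\circ(\bar X_{ij})$. The normal equations and Step 2 give
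$$\sup_{\rm window}|\hat\theta-\theta^\circ|\le CM^{-1}\max_F\Big|\sum F(\bar X_{ij})\eta_{ij}\Big|,$$
where $F$ runs over the monomials of degree less than $\beta$, rescaled to the window.

The selected pairs are disjoint, so the $\eta_{ij}$ are conditionally independent. The average of $\theta(X_i)$ and $\theta(X_j)$ is within $C(H^\beta+\delta^2)$ of $\theta^\circ(\bar X_{ij})$. By Lemma 2, $\eta_{ij}$ thus has conditional mean $O(r+b_{ij})$, variance $O(v+A^2b_{ij})$ and range $O(A^2)$. By Lemma 1(b) and (12), with conditional probability at least $1-n^{-2}$,
$$\|\hat\theta-\theta\|_\infty\le C\Big[r+\bar b+\Big\{\frac{(v+A^2\bar b)\log n}M\Big\}^{1/2}+\frac{A^2\log n}M\Big]\le C(r+\bar b).$$
Taking expectations completes the proof. ∎

*Proof of Proposition 2*

*Step 1: scales.* Put $B=n^{1/q+\omega}$ and $b_n=A^{2-\bar p}(\delta^sh^{-d/p})^{\bar p}$. Then $A\le CB$ and $nh^d=\rho^{-2}n^{o(1)}$. Substitution gives $b_n=\rho^{1+a}n^{O(\omega)+o(1)}$, where
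$$a=\frac{s\bar p}d(2\kappa_0-\kappa_1)\ \text{ in Case (a)},\qquad a=\frac{s\bar p}d(2\kappa_0-\kappa')\ \text{ in Case (b)}.$$
Since $a>0$ and $q>2\kappa_0$, a small $\omega$ ensures that, for some $c>0$,
$$b_n\le\rho n^{-c},\qquad n^\omega B^2\rho\le n^{-c},\qquad \delta/h\to0.\tag{13}$$

With probability tending to one, $\max_i|\varepsilon_i|\le B$. We may therefore replace $\varepsilon_i^2$ by $\min(\varepsilon_i^2,B^2)$ in the second term of $U_{ij}$. This makes $|U_{ij}|\le CB^2$, and changes its conditional mean by $O(B^{2-q})=O(n^{-1/2})$.

*Step 2: the weights.* By Lemma 1(a), with probability tending to one every cell count is of order $n^\omega$. Condition on such a design. The denominator in (1) is then of order $nh^d$ on $[h,1-h]^d$. Collecting terms, ${\rm II}=\sum w_{ij}(x)U_{ij}$, summed over pairs that share a cell, with
$$\max|w_{ij}|\le C/(n^{1+\omega}h^d),\qquad \sum|w_{ij}|\le C.$$
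By (11) and Hölder's inequality,
$$\bar b:=\sup_x\sum|w_{ij}|b_{ij}\le CA^{2-\bar p}\{D/(n^2\delta^dh^d)\}^{\bar p/p}=O_p(b_n).$$

*Step 3: the mean.* In Case (a), apply (7) to $\Phi_A$, for which $\theta=\sigma^2-\vartheta$. The conditional mean of II is then uniformly $O(\bar b+\delta^2+\delta^{2\beta}+n^{-1/2})$. Here $\delta^2\le b_n$ and $\delta^{2\beta}\le Cn^{-\beta/d}$. In Case (b), (6) gives $O(\bar b+A^{2-q}+n^{-1/2})$, with $A^{2-q}\le\rho n^{-\omega}$. Both bounds are $O_p(\rho n^{-c})$.

*Step 4: the fluctuation.* Up to a constant depending on the design, $U_{ij}=-\varepsilon_i\varepsilon_j+U_{ij}'$. With $W=\varepsilon_i-\varepsilon_j$,
$$U'_{ij}=\{\Phi_A(W+\Delta_{ij})-\Phi_A(W)\}+\{\Phi_A(W)-W^2/2\}+\tfrac12\{(\varepsilon_i^2-B^2)_++(\varepsilon_j^2-B^2)_+\}.$$
The first bracket is $O(|W||\Delta_{ij}|+\Delta_{ij}^2)$ and also $O(A^2)$. So the conditional second moment of $U'_{ij}$ is $O(A^2b_{ij}+A^{4-q})$.

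The products $\varepsilon_i\varepsilon_j$ for distinct unordered pairs are uncorrelated, and each pair shares an index with $O(n^\omega)$ others. The conditional variance of II is therefore at most
$$C(nh^d)^{-1}(n^{-\omega}+A^{4-q}+A^2\bar b)=O_p(\rho^2n^{-c}).$$
Different cells contribute independent terms, each bounded by $Cn^\omega B^2/(nh^d)=O(\rho n^{-c})$, by (13). Apply Lemma 1(b) on a grid of polynomial size. The weights have Lipschitz constants polynomial in $n$, so a sufficiently fine such grid extends the bound to all $x$. ∎

*Proof of Proposition 3*

It suffices to verify the assumptions with a fixed constant in place of $L$, since $Y$ can then be multiplied by a small constant.

*Step 1: the models.* Let $r$ be a small constant $c_0$ times the dominant term of $R$, and let $H=r^{1/\beta}$. Place $N=\lceil n^a\rceil$ disjoint windows of side $H$, with centers $x_l$, inside $[1/4,3/4]^d$. The exponent $a>0$ is small and depends only on $d,s,p,q,\beta$.

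Fix a smooth $0\le\psi\le1$ that is supported on $[-1/4,1/4]^d$ and equals 1 on $[-1/8,1/8]^d$. Let $\psi_l(x)=\psi\{(x-x_l)/H\}$, and let $S_l$ be the field (10) with $\Psi=\psi_l$. The parameters will satisfy $\lambda A^2=r$, $\lambda A^q\le1$ and $\delta\le H/4$. Thus $S_l$ vanishes outside window $l$.

With independent copies $S_l^{(i)}$ and $e_i$, the errors in model $j$ are
$$\varepsilon_i=e_i+\sum_{1\le l\le N,\ l\ne j}S_l^{(i)}(X_i),\qquad 0\le j\le N.$$
Model 0 serves only as a reference. By Lemma 3(b) the error laws are admissible, and $\sigma_l^2(x_j)-\sigma_j^2(x_j)=r\int g^2$ for $l\ne j$. This proves (ii).

*Step 2: the case $\kappa\le2\kappa_0$.* Take $m_j=0$, $A=1$, $\lambda=r$ and $\delta=H/4$. Only observations in window $j$ distinguish $Q_j$ from $Q_0$. By Lemma 3(c),
$${\rm KL}(Q_j,Q_0)\le CnH^dr^2=Cc_0^{\kappa_0}\log n.$$
For small $c_0$, Lemma 1(c) gives (iii).

*Step 3: parameters for $\kappa>2\kappa_0$.* Take $m_0=0$ and $m_j=S_j$. In window $j$, the observations now share one field under $Q_j$, whereas each has its own copy under $Q_0$. Choose
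$$(A,\lambda)=\begin{cases}(r^{1/2},\,1),&p\ge2,\\ (1,\,r),&p<2,\ q\ge q^*,\\ (r^{-1/(q-2)},\,r^{q/(q-2)}),&p<2,\ q<q^*,\end{cases}\qquad \delta^s=C_0A(\lambda H^d)^{1/p}.$$
By Lemma 3(a) and Markov's inequality, (i) holds once $C_0$ is large. Fix $C_0$ before $c_0$. With $M=n^2\delta^dH^d$, substitution gives
$$C_0^{d/s}n^2r^\kappa=\begin{cases}Mr^2,&q\ge q^*,\\ M\lambda,&q<q^*.\end{cases}\tag{14}$$
Since $\lambda\ge r^2$, in all cases $Mr^2=O(\log n)$. Put $a_0=(1-2\kappa_0/\kappa)/2>0$. For large $n$,
$$n\delta^d=Mr^2/(nr^{\kappa_0})\le n^{-a_0}.\tag{15}$$
As $nH^d\to\infty$, this also gives $\delta/H\to0$.

*Step 4: the case $q\ge q^*$.* Join two design points of window $j$ if their distance is at most $\delta$. Given the design, responses in different components are independent under both $Q_j$ and $Q_0$. Isolated points, and points outside the window, have the same law under both.

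Fix an integer $k>1/a_0$. By (15), a component with more than $k$ points occurs with probability at most $n\{n(2k\delta)^d\}^k=o(1)$. On that event replace the conditional law of $Q_j$ by that of $Q_0$, and call the result $\tilde Q_j$. It is within $o(1)$ of $Q_j$ in total variation.

Each remaining component with at least two points contributes at most $Cr^2$ to the divergence, by Lemma 3(c). The expected number of such components is at most $CM$. By (14),
$${\rm KL}(\tilde Q_j,Q_0)\le CC_0^{d/s}c_0^\kappa\log n,$$
and Lemma 1(c) gives (iii) for small $c_0$.

*Step 5: the case $q<q^*$, $sp>1$.* Say that an atom $z$ of $S_j$ covers $i$ if $|X_i-z|\le\delta/2$. Given the design, let $\nu(I)$ be the expected number of atoms that cover exactly the index set $I$. Averaging over the design,
$$\mathsf E\sum_I|I|(|I|-1)\nu(I)\le\lambda\delta^{-d}H^d(n\delta^d)^2=M\lambda.\tag{16}$$

The regions in which an atom covers $i$ alone are disjoint for different $i$. We may therefore couple the models so that $S_j^{(i)}$ and $S_j$ have the same signed atoms in the $i$th region. The two samples then agree unless $S_j$ has an atom covering several indices, or some $S_j^{(i)}$ has an atom covering $i$ and another index. Hence
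$${\rm TV}(Q_j,Q_0)\le\mathsf E\sum_{|I|\ge2}(1+|I|)\nu(I)\le2M\lambda.$$
Here $r=c_0n^{-2/\kappa}$, so the bound equals $2C_0^{d/s}c_0^\kappa$, which is at most $\gamma$ for small $c_0$. Under $Q_0$, any rule has average success probability at most $1/N$. This proves (iii).

*Step 6: the case $q<q^*$, $sp\le1$.* Now $M\lambda=C_0^{d/s}c_0^\kappa\log n$, so close pairs sharing a peak do occur. We conceal them by adding the same decoy field $S_*$ to all of $m_0,\dots,m_N$. It has the form (10) with the same $A$ and $\lambda$, with $\Psi$ the indicator of the union of the windows, and with the larger width
$$\delta_*=\delta N^{1/(sp)}.$$
Lemma 3(a) gives the same bound for $S_*$ as for $S_j$, so (i) still holds for large $C_0$. By (15), a small $a$ ensures $n\delta_*^d\le n^{-a_0/2}$. In particular $\delta\ll\delta_*\ll H$.

Since $g$ is an indicator, given the design the response vector is
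$$(e_i)_{i\le n}+A\sum_{I\ne\emptyset}(\Pi_I^+-\Pi_I^-)\mathbf 1_I.$$
The $\Pi_I^\pm$ are independent Poisson counts, with means $\mu_j(I)/2$ in model $j$. With $\nu$ as in Step 5, for which (16) still holds,
$$\mu_j(I)=\mu_0(I)+\nu(I)\quad(|I|\ge2),\qquad \mu_j(\{i\})=\mu_0(\{i\})-\sum_{I\ni i,\,|I|\ge2}\nu(I).$$

Call a set $I$ with $|I|\ge2$ *good* if it has two elements and no other design point lies within $\delta_*$ of either. Call it *bad* otherwise. Suppose that $I$ is good and $\nu(I)>0$. Its two points are within $\delta$ of each other and within $H/4+\delta$ of $x_j$. The decoy atoms that cover both lie in a subset of the window of volume at least $(\delta_*-\delta)^d$, and they cover no other point. Therefore
$$\mu_0(I)\ge\lambda/2\ge\nu(I)/2.\tag{17}$$

Define $\tilde Q_j$ by replacing $\mu_j(I)$ with $\mu_0(I)$ for the bad sets. An atom of $S_j$ that covers a bad set covers two points and has a third within $2\delta_*$. Thus
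$${\rm TV}(\tilde Q_j,Q_j)\le\mathsf E\sum_{I\ {\rm bad}}\nu(I)\le CM\lambda\,n\delta_*^d=o(1).$$

Poisson laws with means $u$ and $u_0$ have divergence at most $(u-u_0)^2/u_0$. Apply this to the counts, using (17) for good sets and $0\le\mu_0-\mu_j\le\mu_0$ for singletons. Passing from counts to responses cannot increase the divergence, so (16) gives
$${\rm KL}(\tilde Q_j,Q_0)\le\mathsf E\Big\{2\sum_{I\ {\rm good}}\nu(I)+\sum_{|I|\ge2}|I|\nu(I)\Big\}\le2M\lambda.$$
For small $c_0$, Lemma 1(c) gives (iii).

*Step 7: normal errors for $p\ge2$.* Only Steps 1–4 are involved. Take $e$ standard normal, and replace the fields by
$$S_l(x)=r^{1/2}\psi_l(x)\sum_{z\in\mathbb Z^d}\xi_z\,g_0(x/\delta-z).$$
The $\xi_z$ are now independent standard normal, and $g_0$ is smooth, is supported on $[-1,1]^d$, and satisfies $\sum_zg_0^2(\cdot-z)\equiv1$.

The errors are normal with variance $1+r\sum_{l\ne j}\psi_l^2$. They satisfy (A2)–(A4), because $v\mapsto\mathsf E\phi(v^{1/2}e)$ has bounded derivatives of every positive order on $[1,2]$ when $\|\phi''\|_\infty\le1$. Moreover
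$$\mathsf E\big(\|S_j\|_p^p+\delta^p\|\nabla S_j\|_p^p\big)\le Cr^{p/2}H^d.$$
Together with $\|S_j(\cdot+t)-S_j\|_p\le C\min(\|S_j\|_p,|t|\|\nabla S_j\|_p)$, this replaces Lemma 3(a).

In Step 4, join points at distance at most $2\delta$. A component of bounded size has a centered normal law whose covariance is within $O(r)$ of the identity, under both models. Its divergence is $O(r^2)$, which replaces Lemma 3(c). ∎

*Proof of Corollary 3* If $p<2$, a bounded mean that satisfies (A1) also satisfies it with $(s,p)$ replaced by $(sp/2,2)$ and a different constant. This leaves $\kappa_1$ unchanged. Theorem 2(b) therefore gives the upper bound for every $p$.

For the lower bound, use Steps 1–4 above with $\kappa_1$ in place of $\kappa$, and with $(A,\lambda)=(1,r)$ whenever $p<2$. These models are admissible for every $q$. It remains to bound $S_j$, for which we divide $[0,1]^d$ into polynomially many cubes of side $\delta$.

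If $(A,\lambda)=(1,r)$, the probability that some cube holds $k$ or more atoms is $O(\delta^{-d}r^k)$, which tends to zero for a large fixed $k$. If $(A,\lambda)=(r^{1/2},1)$, then with probability tending to one every cube holds $O(\log n)$ atoms, and $r^{1/2}\log n\to0$. In both cases $\|S_j\|_\infty\le C$ with probability tending to one, and rescaling $Y$ completes the proof. ∎
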